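# One Nyström Step Reduces Block Gauss-Seidel to Blocks of Logarithmic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tu et al. [1] showed that block Gauss-Seidel can be arbitrarily faster on freshly sampled blocks of $p$ coordinates than on any fixed partition. We identify the source of this advantage for every $n\times n$ positive definite matrix. Let $\mu_p$ be the rate obtained with fresh blocks, and eliminate, once, a uniformly random set of $p\,\mathrm{polylog}(n/\mu_p)$ coordinates. On the remaining system, suitably weighted blocks of size $O(\log(p/\mu_p))$ match the original rate per coordinate update, up to an absolute constant. No assumption is made on the spectrum, coherence or conditioning of the matrix. A converse shows that this characterizes $\mu_p$ up to a polylogarithmic change in $p$. The reduced method can always be accelerated. When the acceleration parameter of [1] is near its minimum, uniformly sampled single coordinates suffice. The main tool is the Park–Pham theorem on expectation thresholds.

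## 1 Introduction

Block Gauss-Seidel solves a positive definite system $Ax=b$ by repeatedly choosing a block of coordinates and solving for them exactly. Tu, Venkataraman, Wilson, Gittens, Jordan and Recht [1] showed that drawing a new uniformly random block at every iteration can beat every fixed partition by an unbounded factor. They also showed that momentum improves the iteration count from $1/\mu_p$ to $\sqrt{\nu_p/\mu_p}$. Here $\mu_p$ and $\nu_p\ge n/p$ are defined by averaging over all blocks of size $p$.

These averages do not explain what large random blocks achieve. The separating example of [1] is a rank-one perturbation of the identity, which a low-rank preconditioner would also solve quickly. A comparison with such preconditioners was left open there, as was a sharper analysis of $\nu_p$. Later work relates the rate to the spectrum of $A$, using a random change of basis or a different sampling rule [5–8]. For uniform blocks in the original basis, the spectrum does not determine the rate.

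Our first contribution is a description that holds for every matrix. Random blocks of size $p$ do two things:

1. They supply a low-rank correction, which one random *core* of $\tilde O(p)$ coordinates can supply once and for all.
2. They resolve near-dependencies that, after the core is eliminated, involve only logarithmically many coordinates.

Theorem 3.1 shows that there is no third effect, and Theorem 3.2 shows that slightly larger random blocks do achieve both. Neither effect can be dropped.

Our second contribution concerns acceleration. After the core is eliminated, a fixed list of $O(n)$ small blocks gives the accelerated rate with $\nu_p$ replaced by $(n/p)\log(p/\mu_p)$. This holds even when $\nu_p\approx1/\mu_p$, where momentum gives fresh blocks no benefit in the bound of [1].

These results prove that good small blocks exist, but they do not find them cheaply. Our third contribution needs no search. With a core of size $O(p\log n)$ times $p\nu_{2p}/n$, ordinary coordinate descent on the reduced system matches block Gauss-Seidel. We also give a bound on $\nu_p$ in which Nyström residuals replace the diagonal entries of $A$.

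## 2 Background

Throughout, $A\succ0$ is $n\times n$ with $n\ge2$. Put $a_i=A^{1/2}e_i$. For $K\subseteq[n]$, let $P_K$ be the orthogonal projector onto the span of $\{a_i:i\in K\}$, and let $Q_K=I-P_K$.

### 2.1 Existing rates for random blocks

A Gauss-Seidel step on the block $K$ multiplies the error $A^{1/2}(x-x_*)$ by $Q_K$. For a distribution on blocks, define
$$G=\mathbb E P_K,\qquad \mu=\lambda_{\min}(G),\qquad \nu=\min\{t:\ \mathbb E[P_KG^{-1}P_K]\preceq tG\}.$$
The plain method reduces the expected $A$-norm error by a factor $\varepsilon$ in $O(\mu^{-1}\log(1/\varepsilon))$ iterations [2]. This is tight for the worst starting point [1, Proposition 3.3]. The accelerated method, run with parameters $\mu$ and $\nu$, satisfies
$$\mathbb E\|y_t-x_*\|_A\le\sqrt2\,\bigl(1-\sqrt{\mu/\nu}\bigr)^{t/2}\|x_0-x_*\|_A \tag{1}$$
by [1, Theorem 3.5].

We write $G_p,\mu_p,\nu_p$ for uniformly random blocks of size $p$. To compare block sizes, we count a step on $K$ as $|K|$ *coordinate updates*. Each update reads one row of $A$. Omitting the factor $\log(1/\varepsilon)$, uniform blocks use $p/\mu_p$ updates without momentum and $p\sqrt{\nu_p/\mu_p}$ with it.

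### 2.2 Eliminating a core

Eliminating the unknowns in a set $C$ leaves the *reduced system*, whose matrix is the Schur complement of $A_{CC}$. This matrix is the residual of the Nyström approximation with landmarks $C$. A factored form costs $O(n|C|^2)$ operations, after which each coordinate of the reduced residual costs $O(n)$.

The Schur complement is the Gram matrix of the vectors $Q_Ca_i$, $i\notin C$. A step of the reduced method on the block $T\setminus C$ therefore corresponds to the projector
$$\Pi_T^C=P_{C\cup T}-P_C,$$
acting on the range of $Q_C$. The rates of Section 2.1 apply to these projectors.

## 3 Results

The proofs are in the appendix.

### 3.1 Random blocks versus a core with small blocks

Fix $1\le p\le n$ and a trade-off parameter $\theta\ge2$. With $c_0$ a sufficiently large absolute constant, put
$$k=\left\lceil\frac{\log(16p/\mu_p)}{\log\theta}\right\rceil,\qquad d=\min\bigl\{n,\ \lceil c_0\,\theta k^5p\log^2(2n)\rceil\bigr\}.$$
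Consider nonnegative weights $w_T$ on the nonempty sets $T\subseteq[n]$ with $|T|\le k$. We call them *admissible* if
$$\sum_{T\supseteq S}w_T\le\frac1k\Bigl(\frac{128kp}{n}\Bigr)^{|S|}\qquad\text{for every nonempty }S\subseteq[n]. \tag{2}$$
Summing (2) over singletons gives $\sum_Tw_T|T|\le128p$.

**Theorem 3.1.** *Let $C$ be a uniformly random set of $d$ coordinates. With probability at least $1-1/n$, there are admissible weights such that*
$$Q_CG_pQ_C\preceq4\sum_Tw_T\,\Pi_T^C. \tag{3}$$

To interpret (3), put $W=\sum_Tw_T$ and sample $T$ with probability $w_T/W$. The reduced method then has rate at least $\mu_p/(4W)$ and mean block size at most $128p/W$. It uses $O((p/\mu_p)\log(1/\varepsilon))$ coordinate updates in expectation, as fresh blocks of size $p$ do.

For $\theta=2$, the blocks have logarithmic size and the core has size $p\,\mathrm{polylog}(n/\mu_p)$. If $\mu_p\ge n^{-O(1)}$ and $\theta=n^\eta$, blocks of *constant* size $O(1/\eta)$ suffice, with a core of size $O_\eta(pn^\eta\log^2n)$. The condition number of $A$ does not appear in either statement.

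The description loses little. Let $\gamma(C)$ be the largest $\gamma\in[0,1]$ such that $\sum_Tw_T\Pi_T^C\succeq\gamma Q_C$ for some admissible weights.

**Theorem 3.2.** *With $C$ as in Theorem 3.1 and $p'=\min\{n,2d\}$,*
$$\tfrac18\,\mu_p\le\mathbb E\,\gamma(C)\le4\,\mu_{p'}.$$

Both the small blocks and the core are necessary.

**Proposition 3.3.**

*(a) Let $s\ge2$ divide $n$, and let $p\ge2s$. There is a sequence of matrices with $\mu_p\ge(p/2n)^s$ along which the best rate attainable with a core of size less than $n/s$ and blocks of size less than $s$ tends to zero.*

*(b) Let $p\ge2$. There is a sequence of matrices with $\mu_p$ bounded away from zero along which the best rate attainable with $|C\cup T|\le p/2$ for every block $T$ tends to zero.*

In (a), fix $s$, take $p\le\sqrt n$ and $\theta=n^{1/4}$, and let $n$ be large. Theorem 3.1 then has $d<n/s$ and $k=O(s)$. Its block size is thus optimal up to a constant factor in this regime.

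### 3.2 Acceleration on every matrix

**Corollary 3.4.** *Suppose (3) holds with admissible weights. There is a distribution on $O(n)$ fixed blocks, each of size at most $k$, for which accelerated Gauss-Seidel on the reduced system reaches relative error $\varepsilon$ after an expected*
$$O\Bigl(\sqrt{knp/\mu_p}\,\log(1/\varepsilon)\Bigr)$$
*coordinate updates.*

This is the bound of [1] with $\nu_p$ replaced by $kn/p$. The gain can be large. Along the sequence in Proposition 3.3(a), $\nu_p\mu_p\to1$, and the limit of $\nu_p$ is at least $(n/p)^s$.

### 3.3 Specializing to single coordinates

The experiments in [1] suggest that $\nu_p$ is often close to $n/p$. In that regime the core alone accounts for the benefit of large blocks.

**Theorem 3.5.** *Let $2p\le n$ and $\chi=2p\nu_{2p}/n$. Let $C$ be a uniformly random set of size $\min\{n,\,2p\lceil8\chi\log n\rceil\}$. With probability at least $1-1/n$,*
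$$Q_CG_pQ_C\preceq\frac{8p}{n}\sum_{i\notin C}\Pi^C_{\{i\}}.$$
*On this event, accelerated coordinate descent with uniform sampling on the reduced system solves $Ax=b$ to expected relative error $\varepsilon$ in*
$$O\Bigl(n|C|^2+n\sqrt{np/\mu_p}\,\log(1/\varepsilon)\Bigr)$$
*arithmetic operations.*

The second term is the cost of the row accesses that accelerated block Gauss-Seidel would make in the ideal case $\nu_p=n/p$. A single factorization replaces the new $p\times p$ factorization at every iteration.

The next lemma gives a way to bound $\chi$. Write $A_J$ for the principal submatrix on $J$.

**Lemma 3.6.** *Let $p\ge2$ and $h=\lfloor p/2\rfloor$. Let $D$ be diagonal with $D_{ii}=\mathbb E\|Q_La_i\|^2$, where $L$ is a uniformly random set of size $h$. Then*
$$G_p^{-1}\preceq I+\frac nhA^{-1/2}DA^{-1/2},\qquad \nu_p\le1+\frac nh\,\max_{|J|=p}\frac{\max_{i\in J}D_{ii}}{\lambda_{\min}(A_J)}.$$

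The bound in [1, Lemma 3.8] has $A_{ii}$ where this one has the Nyström residual $D_{ii}\le A_{ii}$.

**Illustrative example.** Take the separating family $A=I+\frac\beta n\mathbf 1\mathbf 1^{\mathsf T}$ of [1], with $\beta>0$. Since $\|a_i-a_j\|^2=2$, we have $D_{ii}\le2$. Hence $\nu_p\le1+2n/h$ for every $\beta$, whereas the general bound of [1] grows linearly in $\beta$. Theorem 3.5 applies with $\chi=O(1)$.

## 4 Related Work

We discuss first the solvers and then the proof techniques.

The projector description of randomized Gauss-Seidel is due to Gower and Richtárik [2] and Qu et al. [3]. Lee and Sidford [4] developed accelerated coordinate descent for linear systems. Mutný, Dereziński and Krause [5] computed the expected projector for determinantal sampling, and Dereziński and Rebrova [6] estimated it for sub-Gaussian sketches. Dereziński et al. [7, 8] bound both $\mu$ and $\nu$ through the tail of the spectrum. For uniform blocks, [8] uses a randomized Hadamard transform and regularized projections, and it also shows that a stored collection of blocks retains the spectral guarantee. Our results instead compare with the true rate of uniform blocks on the given matrix. Mendler-Dünner and Lucchi [9] study the same rate for parallel updates.

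Nyström preconditioning is analyzed in [10]. Lok and Rebrova [11] combine a Nyström core with randomized coordinate descent. The algorithm in Theorem 3.5 is an accelerated variant of theirs with uniform landmarks, so what is new there is the comparison with block Gauss-Seidel. Zhao et al. [12] combine landmarks with a sparse approximate inverse of the Schur complement. Theorem 3.1 shows that a low-rank-plus-sparse structure of this general kind captures the rate of uniform blocks on every matrix.

The combinatorial input is Park and Pham's proof of the Kahn–Kalai conjecture [13]. The exchangeability argument in Lemma A.2 follows Cohen et al. [14]. Lemma A.1 is a Gaussian block form of the principle that conditioning on random coordinates removes correlations [15, 16]. Corollary 3.4 uses the sparsification theorem of de Carli Silva, Harvey and Sato [17].

## 5 Conclusion

Up to polylogarithmic factors in the block size, uniformly random blocks are equivalent to one random elimination step followed by very small blocks. The parameter $\nu$ bounds how much larger the core must be for single coordinates to suffice.

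Two questions remain. We do not know whether a core of size $O(p)$ suffices in Theorem 3.1; our logarithmic factors are too large to guide practice. We also lack a fast way to find the weights. They solve a semidefinite program with up to $n^k$ variables, which costs more than solving $Ax=b$ directly.

## A.1 Preliminaries

**Notation.** Let $H_K$ be $A_K^{-1}$ padded with zeros, so that $P_K=A^{1/2}H_KA^{1/2}$. Other matrices indexed by subsets are padded in the same way. The vector $z_T$ agrees with $z$ on $T$ and vanishes elsewhere. An *$r$-random* set contains each element independently with probability $r$.

For disjoint $T$ and $S$, let $A_{T|S}=A_{TT}-A_{TS}A_{SS}^{-1}A_{ST}$. This is the Gram matrix of $(Q_Sa_i)_{i\in T}$, so it decreases as $S$ grows. Its inverse is the $T\times T$ block of $H_{T\cup S}$.

**Elementary facts.**

* **(F1)** If $v$ lies in the range of an orthogonal projector $\Pi$, then $x^{\mathsf T}\Pi x\ge2x^{\mathsf T}v-\|v\|^2$.
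* **(F2)** If $J\subseteq U$ and $\tilde x$ agrees with $x$ on $J$, then $x^{\mathsf T}H_Jx=\tilde x^{\mathsf T}H_J\tilde x\le\tilde x^{\mathsf T}H_U\tilde x$.
* **(F3)** If $C\subseteq C'$, then $Q_{C'}\Pi_T^CQ_{C'}\preceq\Pi_T^{C'}$. Indeed, the left side has norm at most one and its range lies in that of the right side. Hence inequalities of the form (3) persist when the core is enlarged.
* **(F4)** A random set with a permutation-invariant law can be coupled with a uniform set of size $m$ that contains it whenever its size is at most $m$. In particular, $G_p$ increases with $p$.
* **(F5)** A binomial variable $X$ satisfies $\mathbb P(X\ge m)\le2^{-m}$ for $m\ge6\,\mathbb EX$. If $\mathbb EX$ is an integer, it is a median of $X$.

**Expectation thresholds.** A family of sets is *increasing* if it is closed under taking supersets. We use the following form of the main theorem of [13].

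**Theorem (Park–Pham).** *There is an absolute constant $K_0\ge1$ with the following property. Let $\mathcal E$ be an increasing family on a ground set of at most $n$ elements. Suppose an $r$-random set belongs to $\mathcal E$ with probability less than $1/2$. Then there is a family $\mathcal G$ such that every member of $\mathcal E$ contains a member of $\mathcal G$, and*
$$\sum_{S\in\mathcal G}\Bigl(\frac{r}{K_0\log(2n)}\Bigr)^{|S|}\le\frac12.$$

The members of $\mathcal G$ are necessarily nonempty.

## A.2 Proofs for Structural Results (Section 3.1)

### A.2.1 Proof of Theorem 3.1

The plan is to embed a random block in a set $U$ of twice the density and split $U$ into small pieces. The core will predict each piece nearly as well as the rest of $U$ does.

If $d=n$, then $Q_C=0$ and zero weights suffice. Assume $d<n$, and put
$$u=\frac{2p}n,\qquad \tau=64k\theta,\qquad r=K_0\log(2n)\,k\tau u,\qquad N=\lceil(k+1)\log_2(2n)\rceil.$$
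Choose $c_0$ large enough that $8k^2Nrn\le d/6$ and $2^{-d}\le1/(2n)$. Then $u,r<1$.

**Step 1: removing interactions between pieces.**

**Lemma A.1.** *Let $\mathcal B$ be any partition of a set $U$, and let $J$ be a $\frac12$-random subset of $U$. Then*
$$\mathbb EH_J\preceq\sum_{B\in\mathcal B}2^{|B|}A_{B|U\setminus B}^{-1}.$$

*Proof.* Let $\xi_B=1$ if $B$ meets $J$, and $\xi_B=1-2^{|B|}$ otherwise. These variables are independent, with mean zero and variance $2^{|B|}-1$. For any $x$, the vector $\tilde x=\sum_B\xi_Bx_B$ agrees with $x$ on $J$. By (F2),
$$\mathbb E\,x^{\mathsf T}H_Jx\le\mathbb E\,\tilde x^{\mathsf T}H_U\tilde x=\sum_B(2^{|B|}-1)\,x_B^{\mathsf T}H_Ux_B.$$
The $B\times B$ block of $H_U$ is $A_{B|U\setminus B}^{-1}$. ∎

**Step 2: building the core in layers.** Let $C_0=\emptyset$. For $0\le t<k$, obtain $C_{t+1}$ from $C_t$ by adding $N$ groups of $8k$ independent $r$-random subsets of $[n]$. Define the seminorms
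$$\|z\|_{(t)}=\|Q_{C_t}A^{1/2}z\|.$$
They decrease with $t$, and $\|z\|_{(0)}^2=z^{\mathsf T}Az$.

For $1\le|T|\le k$ and $0\le t<k$, consider the inequality
$$\|z_T\|_{(t+1)}^2\le8|T|\,\|z\|_{(t)}^2. \tag{4}$$
Let $\mathcal E_{T,t}$ be the family of sets $S\subseteq[n]\setminus T$ such that (4) fails for some $z$ supported on $T\cup S$. This family is increasing.

**Lemma A.2.** *With probability at least $1-1/(2n)$ over the layers, every $\mathcal E_{T,t}$ has probability less than $1/2$ under an $r$-random subset of $[n]\setminus T$.*

*Proof.* Fix $T$ and $t$, and condition on $C_t$. Put $T'=T\setminus C_t$. If $T'$ is empty, so is $\mathcal E_{T,t}$. Otherwise define
$$\Gamma(S)=A_{T'|C_t\cup S}^{-1}\qquad(S\subseteq[n]\setminus T),$$
which increases with $S$.

Let $m=8|T|$. Let $S_1,\dots,S_m$ be the first $m$ sets of one group in the next layer, with $T$ deleted from each. Let $S_0$ be an independent copy, and put $\Sigma=\sum_{j=0}^m\Gamma(S_j)$. By exchangeability,
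$$\mathbb E\operatorname{Tr}\bigl(\Sigma^{-1}\Gamma(S_0)\bigr)=\frac{|T'|}{m+1}<\frac18.$$
So this trace exceeds $1/2$ with probability less than $1/4$.

Suppose the trace is at most $1/2$. Then $\Gamma(S_0)\preceq\Sigma/2$. With $S_*=S_1\cup\dots\cup S_m$, this gives
$$\Gamma(S_0)\preceq\sum_{j=1}^m\Gamma(S_j)\preceq m\,\Gamma(S_*).$$
Since $C_t\cup S_*\subseteq C_{t+1}$, every $z$ supported on $T\cup S_0$ satisfies
$$\|z_T\|_{(t+1)}^2\le z_{T'}^{\mathsf T}A_{T'|C_t\cup S_*}z_{T'}\le m\,z_{T'}^{\mathsf T}A_{T'|C_t\cup S_0}z_{T'}\le m\,\|z\|_{(t)}^2.$$
Thus $S_0\notin\mathcal E_{T,t}$.

Call the group successful if, given $S_1,\dots,S_m$, the trace exceeds $1/2$ with probability less than $1/2$. By Markov's inequality, each group is successful with probability at least $1/2$. One successful group gives the claim for $(T,t)$. The groups are independent, and there are at most $kn^k$ pairs $(T,t)$. The total failure probability is therefore at most $kn^k2^{-N}\le1/(2n)$. ∎

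From now on, fix layers for which Lemma A.2 holds. For each $T$, apply the Park–Pham theorem to the $k$ families $\mathcal E_{T,t}$, and let $\mathcal G_T$ be the union of the resulting families. Its members are nonempty and disjoint from $T$. Since $(\tau u)^{|S|}\le k^{-1}(k\tau u)^{|S|}$ for nonempty $S$,
$$\sum_{S\in\mathcal G_T}(\tau u)^{|S|}\le\frac12. \tag{5}$$

**Step 3: closed sets are small.** Let $U$ be a $u$-random set, independent of the layers. Call $T\subseteq U$ *closed* if $1\le|T|\le k$ and (4) holds for every $t<k$ and every $z$ supported on $U$. For $S\subseteq U$, let $\sigma(S)$ be the smallest size of a closed set containing $S$. Put $\sigma(S)=k+1$ if there is none.

**Lemma A.3.** *For $1\le|S|\le k$ and $1\le\lambda\le\tau$,*
$$\mathbb E\bigl[\mathbf 1\{S\subseteq U\}\,\lambda^{\sigma(S)}\bigr]\le2(\lambda u)^{|S|}.$$

*Proof.*Suppose $S\subseteq U$, and start from $T_0=S$. If $|T_j|\le k$ and $T_j$ is not closed, then $U\setminus T_j$ belongs to some $\mathcal E_{T_j,t}$. It therefore contains some $S_{j+1}\in\mathcal G_{T_j}$, and we put $T_{j+1}=T_j\cup S_{j+1}$. The process ends at a set $T_m\subseteq U$ that is closed or has more than $k$ elements. In both cases $\sigma(S)\le|T_m|$.

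Now sum over all sequences $(S_1,\dots,S_m)$ with $S_{j+1}\in\mathcal G_{T_j}$. For each one, $\mathbb P(T_m\subseteq U)=u^{|T_m|}$. By (5), the sequences of length $m$ contribute at most $(\lambda u)^{|S|}2^{-m}$. Summing over $m\ge0$ finishes the proof. ∎

Call $U$ *regular* if each of its elements lies in a closed set. Apply Lemma A.3 to singletons with $\lambda=\tau$. Markov's inequality and a union bound give
$$\mathbb P(U\text{ is not regular})\le2nu\,\tau^{-k}\le4p\,\theta^{-k}\le\mu_p/4. \tag{6}$$

**Step 4: from closed sets to a partition.** Let $U$ be regular. List its closed sets in order of size, breaking ties by a fixed rule. Let $T(i)$ be the first closed set containing $i$. Partition $U$ into *pieces* according to the value of $T(i)$.

For a piece $B$, let $s(B)$ be the size of that common closed set. Then $|B|\le s(B)\le k$, and $s(B)=\sigma(\{i\})$ for every $i\in B$. Abbreviate $Q=Q_{C_k}$ and $\Pi_B=\Pi_B^{C_k}$.

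**Lemma A.4.** *Every piece $B$ satisfies, with $s=s(B)$,*
$$QA^{1/2}A_{B|U\setminus B}^{-1}A^{1/2}Q\preceq(16s)^s\,\Pi_B.$$

*Proof.* Let $T$ be the closed set that defines $B$, and write $T\setminus B=\{j_1,\dots,j_m\}$, where $m\le s-1$. Each $T(j_t)$ precedes $T$ in the list. It therefore has at most $s$ elements and is disjoint from $B$.

Take any $z^0=z$ supported on $U$. For $t=1,\dots,m$, obtain $z^t$ by setting the coordinates of $z^{t-1}$ in $T(j_t)$ to zero. By (4) and the triangle inequality,
$$\|z^t\|_{(t)}\le(1+\sqrt{8s})\,\|z^{t-1}\|_{(t-1)}.$$
The restriction of $z^m$ to $T$ is exactly $z_B$. Since $m<k$, we may apply (4) once more, to $T$ at level $m$. This yields
$$\|z_B\|_{(k)}^2\le(1+\sqrt{8s})^{2s}\,z^{\mathsf T}Az\le(16s)^s\,z^{\mathsf T}Az.$$

Let $Y$ have columns $Qa_i$, $i\in B$. Minimizing the right side over the coordinates in $U\setminus B$ gives $Y^{\mathsf T}Y\preceq(16s)^sA_{B|U\setminus B}$. Hence $YA_{B|U\setminus B}^{-1}Y^{\mathsf T}$ has norm at most $(16s)^s$. Its range lies in that of $\Pi_B$, which proves the claim. ∎

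**Step 5: the weights.** The factors in Lemmas A.1 and A.4 grow quickly with $s$, but large values of $s$ are rare enough to pay for them. Define
$$w_T=\mathbb E_U\Bigl[\mathbf 1\{U\text{ is regular and }T\text{ is a piece of }U\}\,\bigl(32s(T)\bigr)^{s(T)}\Bigr].$$

We first check (2), which is trivial for $|S|>k$. For $s\le k$, the inequality $s\le2^{s-1}$ gives $(32s)^s\le32(64k)^{s-1}$. A nonempty set $S$ lies in at most one piece $T$, and then $s(T)\le\sigma(S)$. Lemma A.3 with $\lambda=64k$ gives
$$\sum_{T\supseteq S}w_T\le\frac{32}{64k}\cdot2\,(64ku)^{|S|}=\frac1k\Bigl(\frac{128kp}n\Bigr)^{|S|}.$$

Now let $J$ be a $\frac12$-random subset of $U$. It is a $(p/n)$-random subset of $[n]$, so $\mathbb EP_J\succeq G_p/2$ by (F4) and (F5). For regular $U$, apply Lemmas A.1 and A.4. For the remaining $U$, use $QP_JQ\preceq Q$ and (6). We obtain
$$\tfrac12\,QG_pQ\preceq\sum_Tw_T\Pi_T+\frac{\mu_p}4\,Q.$$
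Since $\mu_pQ\preceq QG_pQ$, this is (3) for the core $C_k$.

Finally, $|C_k|$ is binomial with mean at most $8k^2Nrn\le d/6$. By (F4) and (F5), $C_k$ can be coupled inside a uniform set $C$ of size $d$, except with probability $1/(2n)$. Fact (F3) transfers (3) to $C$. Together with Lemma A.2, the failure probability is at most $1/n$. ∎

### A.2.2 Proof of Theorem 3.2

Theorem 3.1 gives $\gamma(C)\ge\mu_p/4$ with probability at least $1/2$, which proves the lower bound. The upper bound is trivial if $d=n$, so assume $d<n$.

Put $\rho=128kp/n$ and $q=k\rho$. For $c_0$ large, $qn\le d/6$. Fix $C$ and admissible weights attaining $\gamma(C)$, and write $M=\sum_Tw_T\Pi_T^C$. For a $q$-random set $J$ and a vector $y$, define
$$v=\sum_Tw_T\,q^{-|T|}\,\mathbf 1\{T\subseteq J\}\,\Pi_T^Cy.$$
Then $v$ lies in the range of $\Pi_J^C$, and $\mathbb Ev=My$. The identity $q^{-|T\cap T'|}=\sum_{S\subseteq T\cap T'}(q^{-1}-1)^{|S|}$ gives
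$$\mathbb E\|v\|^2=\sum_S(q^{-1}-1)^{|S|}\Bigl\|\sum_{T\supseteq S}w_T\Pi_T^Cy\Bigr\|^2.$$
The term $S=\emptyset$ equals $\|My\|^2$. By Cauchy–Schwarz and (2), the other terms sum to at most
$$\sum_Tw_T\|\Pi_T^Cy\|^2\,\frac{(1+\rho/q)^{|T|}-1}{k}\le y^{\mathsf T}My,$$
where we used $(1+1/k)^k-1\le k$.

Apply (F1) with $y=(I+M)^{-1}x$. This shows that $\mathbb E_J\Pi_J^C\succeq M(I+M)^{-1}$, and hence
$$\mathbb E_JP_{C\cup J}\succeq\tfrac12\gamma(C)\,I.$$
On the other hand, (F4) and (F5) give $\mathbb E_{C,J}P_{C\cup J}\preceq G_{p'}+2^{-d}I$. Since $d\ge\theta k$, we have $2^{-d}\le\theta^{-k}\le\mu_p\le\mu_{p'}$. Taking smallest eigenvalues yields $\frac12\mathbb E\gamma(C)\le2\mu_{p'}$. ∎

### A.2.3 Proof of Proposition 3.3

**(a)** Let $A$ be the direct sum of $n/s$ copies of $I_s-\frac{1-\delta}{s}\mathbf 1\mathbf 1^{\mathsf T}$, and let $\delta\to0$. A uniform block of size $p$ contains a given copy with probability
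$$\pi=\binom ps\Big/\binom ns\in\bigl[(p/2n)^s,\ (p/n)^s\bigr].$$
The copies are mutually orthogonal, so $G_p\succeq\pi I$.

Let $x$ be the normalized indicator vector of one copy, so that $A^{1/2}x=\sqrt\delta\,x$. Every proper principal submatrix of that copy has smallest eigenvalue at least $1/s$. Thus $x^{\mathsf T}P_Kx\le s\delta$ whenever $K$ does not contain the whole copy. A core of size less than $n/s$ misses some copy entirely. For that copy $Q_Cx=x$, so blocks of size less than $s$ give rate at most $s\delta$.

The same calculation gives $\mu_p\to\pi$. For any block distribution and any $x$, Cauchy–Schwarz gives $(x^{\mathsf T}P_Kx)^2\le(x^{\mathsf T}Gx)(x^{\mathsf T}P_KG^{-1}P_Kx)$. Therefore
$$\mathbb E(x^{\mathsf T}P_Kx)^2\le\nu\,(x^{\mathsf T}Gx)^2. \tag{7}$$
Here this yields $\nu_p\ge\pi/(\pi+s\delta)^2$. Since $\nu_p\le1/\mu_p$, we get $\nu_p\to1/\pi$, as claimed in Section 3.2.

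**(b)** Let $h=\lfloor p/2\rfloor$. Fix $Z\in\mathbb R^{n\times h}$ in which any $h$ rows are independent. Take $A=I+\beta ZZ^{\mathsf T}$ with $\beta\to\infty$.

Each row of $Z$ is a combination of any given $h$ rows. Using those coefficients to approximate $a_i$ shows that the entries $D_{ii}$ of Lemma 3.6 are bounded independently of $\beta$. Since $A\succeq I$, that lemma bounds $\mu_p$ away from zero.

Let $x$ be a unit vector with $Z^{\mathsf T}x=0$. Uniformly over $|K|\le h$, we have $x^{\mathsf T}P_Kx=x^{\mathsf T}H_Kx=O(1/\beta)$. Testing the reduced method on $Q_Cx$ shows that its rate is $O(1/\beta)$. ∎

## A.3 Proofs for Acceleration (Section 3.2)

We use [17, Theorem 3]. If $M$ is a sum of $n\times n$ positive semidefinite matrices, then some nonnegative combination $M'$ of $O(n)$ of them satisfies $M\preceq M'\preceq2M$.

**Proof of Corollary 3.4.** Assume $C\ne[n]$, and apply this theorem to $M=\sum_Tw_T\Pi_T^C$. We obtain $m=O(n)$ blocks $T\not\subseteq C$ with weights $w'_T$. These satisfy
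$$M'\succeq\tfrac14\mu_pQ_C,\qquad\sum_Tw'_T|T\setminus C|=\operatorname{Tr}M'\le256p.$$
Sample them with probabilities $\pi_T=\bigl(w'_T+p/(km)\bigr)/Z$, where $Z$ normalizes the sum. The mean block size is at most $257p/Z$, and $\mu\ge\mu_p/(4Z)$.

For any finite distribution of projectors, $\pi_T\Pi_T\preceq G$ implies $\Pi_TG^{-1}\Pi_T\preceq\Pi_T/\pi_T$. Hence
$$\nu\le1/\min_T\pi_T. \tag{8}$$
Here this gives $\nu\le Zkm/p$. By (1), the expected number of coordinate updates is
$$O\Bigl(\frac pZ\sqrt{\nu/\mu}\,\log\frac1\varepsilon\Bigr)=O\Bigl(\sqrt{kmp/\mu_p}\,\log\frac1\varepsilon\Bigr).\qquad∎$$

## A.4 Proofs for Single Coordinates (Section 3.3)

### A.4.1 Proof of Theorem 3.5

Let $U$ be a uniform set of size $2p$, and let $J$ be a uniform subset of $U$ of size $p$. Put $\xi_i=1$ on $J$ and $\xi_i=-1$ on $U\setminus J$. Given $U$, distinct signs have correlation $-1/(2p-1)$. Apply (F2) with $\tilde x_i=\xi_ix_i$ to get
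$$\mathbb E[H_J\mid U]\preceq\frac{2p}{2p-1}\operatorname{diag}(H_U)-\frac1{2p-1}H_U\preceq2\operatorname{diag}(H_U).$$

Let $X_i=(H_U)_{ii}$. It equals $1/A_{i|U\setminus i}$ if $i\in U$, and zero otherwise. With $\zeta_i=\mathbb E[X_i\mid i\in U]$, we obtain
$$G_p\preceq\frac{4p}n\sum_i\zeta_i\,a_ia_i^{\mathsf T}. \tag{9}$$

Apply (7) to blocks of size $2p$ with $x=A^{-1/2}e_i$. This gives $\mathbb E[X_i^2\mid i\in U]\le\chi\zeta_i^2$. By the Paley–Zygmund inequality,
$$\mathbb P\bigl(A_{i|U\setminus i}\le2/\zeta_i\ \big|\ i\in U\bigr)\ge\frac1{4\chi}.$$
The same bound holds given $i\notin U$, because $U$ then contains a uniform set of $2p-1$ other coordinates.

Take the union of $\lceil8\chi\log n\rceil$ independent copies of $U$, and couple it inside $C$ by (F4). With probability at least $1-1/n$, every $i\notin C$ satisfies $\|Q_Ca_i\|^2\le2/\zeta_i$. Conjugating (9) by $Q_C$ proves the matrix inequality.

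Uniform sampling of single coordinates on the reduced system therefore has $\mu\ge\mu_p/(8p)$. By (8), it has $\nu\le n$. The operation count follows from (1) and Section 2.2. ∎

### A.4.2 Proof of Lemma 3.6

Let $L$ and $L'$ be independent uniform sets of size $h$. By (F4), their union can be coupled inside a uniform set $J$ of size $p$. For $y=A^{1/2}z$, put
$$v=P_Ly+\frac nh\sum_{i\in L'}z_i\,Q_La_i.$$
This vector lies in the range of $P_J$ and has mean $y$. With $\eta=\frac{n(h-1)}{h(n-1)}\in[0,1]$,
$$\mathbb E\bigl[\|v\|^2\mid L\bigr]=\|P_Ly\|^2+\eta\|Q_Ly\|^2+\Bigl(\frac nh-\eta\Bigr)\sum_iz_i^2\|Q_La_i\|^2.$$
Thus $\mathbb E\|v\|^2\le\|y\|^2+\frac nhz^{\mathsf T}Dz$. Taking $x=G_p^{-1}y$ in (F1) and averaging gives $y^{\mathsf T}G_p^{-1}y\le\mathbb E\|v\|^2$. This proves the first claim.

For the second, we conjugate by $P_J$, as in the proof of [1, Lemma 3.8]:
$$P_JG_p^{-1}P_J\preceq P_J+\frac nhA^{1/2}H_JDH_JA^{1/2}\preceq\Bigl(1+\frac nh\,\frac{\max_{i\in J}D_{ii}}{\lambda_{\min}(A_J)}\Bigr)P_J.$$
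Taking expectations gives the bound on $\nu_p$. ∎
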